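\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\rset}{\mathbb{R}}
\newcommand{\cset}{\mathbb{C}}
\newcommand{\zset}{\mathbb{Z}}
\newcommand{\fam}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}

\begin{document}
\begin{frontmatter}

\title{Exact communication requirements for stabilizing linear network systems with separable constraints: application to distributed MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we determine how many rounds of neighbor-to-neighbor communication per sampling period are needed to stabilize a linear network system, with guarantees that do not depend on the number of subsystems. Let $q(z)$ be the best convergence factor per round of any distributed algorithm for the static equation $(zI-A)x-Bu=b$. We prove that the best closed-loop decay rate achievable with $r>1$ rounds per period is exactly $\max_{z\in\cset}|z|\,q(z)^r$. The formula holds on arbitrary graphs, for heterogeneous subsystems, and among all nonlinear time-varying controllers. Under local input constraints it gives a sharp threshold. Above the threshold, a finite-horizon predictive scheme is feasible and stable uniformly in the size of the network. At or below it, no distributed model predictive control (MPC) scheme has a size-independent disturbance margin, whatever its solver, horizon or terminal cost. We express the threshold through a weighted Hautus test, find its worst-case value for a given condition number to within one round, and show that output feedback requires the larger of the thresholds for control and for estimation.
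\end{abstract}

\begin{keyword}
Distributed model predictive control, communication rounds, linear convergence rate, Hautus test, fundamental limitations.
\end{keyword}
\end{frontmatter}

\section{Introduction}

Model predictive control (MPC) is attractive for network systems because it treats hard constraints directly. In a large network the control problem has to be solved by the subsystems themselves, through an iteration in which they exchange messages with their neighbors. Only a limited number of exchanges fits in a sampling period, so the iteration is stopped early while the plant keeps moving. The designer therefore needs to know how many exchanges are enough, and whether this number can stay fixed as the network grows.

Existing answers are of two kinds. The first concerns particular algorithms. In \cite{Ste:10} a cooperative scheme with feasible iterates is shown to be nominally stable under early termination. In \cite{NecCli:13}, the starting point of the present work, Necoara and Clipici obtain such a scheme from a parallel coordinate descent method (PCDM) with a linear convergence rate. Their guarantee is nominal and presumes a suitable initial input sequence, and their rate bound deteriorates with the number of subsystems. In \cite{GisRan:14,Lia:22,Pie:26} stopping rules and iteration counts are derived that are sufficient for stability. These results do not say how much communication every scheme must use.

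The second kind concerns information structures. In \cite{BamVou:05,RotCog:10} optimal design is shown to be convex when messages travel at least as fast as physical effects. In \cite{WanMat:14,WanMat:19} the communication speed enters system level synthesis as a support constraint, and in \cite{Con:24} rank tests are given for such constraints on a fixed network and horizon. In \cite{Shi:23} a truncated LQR gain of size-independent radius is proved to be stabilizing and nearly optimal on graphs of subexponential growth, and in \cite{ZhoMat:26} size-independent sufficient radii and horizons are obtained for system level synthesis. For spatially invariant plants and linear controllers, rank conditions for stabilizability follow from commutative Banach algebra theory \cite{GreKam:85}, and constant delays are analyzed in \cite{Bal:25}. To our knowledge, no necessary and sufficient condition on the communication speed is available for size-independent stabilization of general networks.

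The main contribution of this paper is such a condition. It plays for communication rounds the role that the data-rate theorem \cite{NaiEva:04} plays for bits. Denote by $q(z)$ the best linear convergence factor, per round, of distributed algorithms for the equation $(zI-A)x-Bu=b$, and by $\rho(r)$ the best closed-loop decay rate with $r>1$ rounds per sampling period. We prove (Theorem \ref{th:main}) that
\begin{equation*}
\rho(r)=\max_{z\in\cset}|z|\,q(z)^r,\qquad
\rho(r)<1\iff r>r^*:=\sup_{|z|\ge1}\frac{\ln|z|}{\ln(1/q(z))}.
\end{equation*}
Thus, for every $|z|\ge1$, some solver has to gain more than a factor $|z|$ per sampling period. Necessity is the easier half. Sufficiency says that unrelated solvers for the different values of $z$ can always be merged into one controller with no loss of speed. The number $r^*$ is also the exact threshold for robust feasibility under input constraints (Theorem \ref{th:constr}). It can be arbitrarily large, even for scalar subsystems coupled only through their inputs. For open-loop growth rate $a$ and condition number $\kappa$, its worst-case value is $\ln a/\artanh(1/\kappa)\approx\kappa\ln a$, up to one round (Corollary \ref{cor:kappa}).

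The paper has the following structure. In Section \ref{sec:static} we define and evaluate $q(z)$. In Sections \ref{sec:rate}--\ref{sec:stab} we prove the rate formula and the threshold under constraints. In Sections \ref{sec:synth}--\ref{sec:output} we treat distributed synthesis, the region of attraction and output feedback. In Section \ref{sec:ex} we work out an example with three-way valves.

\section{Distributed algorithms for the static problems of a network system}
\label{sec:static}

A \emph{network} consists of a connected undirected graph with nodes $1,\dots,M$ and distance $d(i,j)$, and of real block matrices $A=[A^{ij}]\in\rset^{n\times n}$, $B=[B^{ij}]\in\rset^{n\times m}$ with $A^{ij}=0$ and $B^{ij}=0$ whenever $d(i,j)>1$. Subsystem $i$ has $n_i$ states and $m_i\ge0$ inputs, and $E^i\in\rset^{n\times n_i}$ is the $i$th block column of the identity. We write $|\cdot|$ for the Euclidean norm and the matrix norm it induces. For $p\in[1,\infty]$, $\|x\|_p$ is the $p$-norm of the vector $(|x^1|,\dots,|x^M|)$. We use the Schur test: if the norms of the blocks of a matrix sum to at most $c$ along each block row and each block column, then all its induced $p$-norms are at most $c$.

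We fix an arbitrary family $\fam$ of networks, for instance rings of all sizes. \emph{All constants are required to be uniform over $\fam$.} The letter $c$ denotes such constants and may change from line to line. The first assumption below holds throughout. The second is used only where stated.

\begin{assumption}\label{as:bound}
The dimensions $n_i$ are bounded over $\fam$, and the numbers $|A^{ij}|+|B^{ij}|$ sum to at most $L$ along each row and each column.
\end{assumption}

\begin{assumption}\label{as:growth}
Every ball of radius $k$ in every graph of $\fam$ has at most $V(k)$ nodes, where $V$ is nondecreasing and $V(k)^{1/k}\to1$.
\end{assumption}

\subsection{The optimal convergence factor}

Fix $p$ and write $\|\cdot\|=\|\cdot\|_p$. For real $\ell\ge0$, an \emph{$\ell$-local map} $F$ is a collection of maps defined on $\cset^n$, one for each network, such that:
\begin{enumerate}
\item the $i$th block of $F(b)$ depends only on the blocks $b^j$ with $d(i,j)\le\ell$;
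\item $\|F(b)\|\le c\|b\|$ for all $b$ and all networks.
\end{enumerate}
The least such $c$ is denoted by $\|F\|$. We require neither linearity nor continuity, and $F$ may depend on the entire model. For integer $\ell$, the first property describes what can be computed in $\ell$ rounds with messages of unlimited length.

The $\ell$-local maps with values in $\cset^n$ and in $\cset^m$ form complex Banach spaces $\cX_\ell$ and $\cU_\ell$. If $F$ is $\ell$-local and $G\in\cX_{\ell'}$, then $F\circ G$ is $(\ell+\ell')$-local and $\|F\circ G\|\le\|F\|\|G\|$. Since $F(0)=0$, the support of $F(b)$ lies within distance $\ell$ of the support of $b$.

For $z\in\cset$ let $H(z)=[\,zI-A\;\;\;{-B}\,]$ and consider the convex problem
\begin{equation}\label{static}
\min_{x,u}\ \|b-(zI-A)x+Bu\|,
\end{equation}
in which subsystem $i$ knows $b^i$ and has to output $x^i$ and $u^i$. A \emph{$k$-round solver} is a pair $(X,Y)\in\cX_{k-1}\times\cU_{k-1}$. The last round is reserved for evaluating its residual
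\begin{equation}\label{resid}
R=I-(zI-A)X+BY\in\cX_k.
\end{equation}
Let $\eta_k(z)$ be the infimum of $\|R\|$ over all $k$-round solvers. We define the optimal convergence factor and the open-loop growth rate by
\[
q_p(z)=\inf_{k\ge1}\eta_k(z)^{1/k},\qquad a_p=\lim_{k\to\infty}\ \sup_{\fam}\|A^k\|_p^{1/k}\le L.
\]

\begin{lemma}\label{lem:q}
We have $q_p(z)=\lim_k\eta_k(z)^{1/k}\le1$, and $|z|\,q_p(z)\le a_p$. The function $q_p$ is upper semicontinuous.
\end{lemma}

\begin{proof}
The zero solver gives $\eta_k\le1$. From solvers with $k_1$ and $k_2$ rounds we get the $(k_1+k_2)$-round solver $(X_1+X_2\circ R_1,\,Y_1+Y_2\circ R_1)$, whose residual is $R_2\circ R_1$. Hence $\eta_k$ is submultiplicative, and the limit exists and equals the infimum. For $z\ne0$, the solver $X=\sum_{j<k}z^{-j-1}A^j$, $Y=0$ has residual $z^{-k}A^k$. Finally, for a fixed solver $\|R\|^{1/k}$ is continuous in $z$, so $q_p$ is an infimum of continuous functions. \qed
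\end{proof}

\subsection{Evaluation of the convergence factor}

Let $\sigma_{\min}$ denote the $n$th singular value of a matrix with $n$ rows. The condition number of \eqref{static} is
\[
\kappa(z)=\sup_\fam\|H(z)\|_2\,\Big/\inf_\fam\sigma_{\min}(H(z)),
\]
taken to be infinite if the denominator vanishes. For a node $o$ and $\theta>0$, let $\Delta_{o,\theta}$ multiply the states and inputs of each subsystem $i$ by $e^{\theta d(o,i)}$. We define the weighted Hautus margin
\[
\sigma(z,\theta)=\inf_{\fam,\,o}\ \sigma_{\min}\big(\Delta_{o,\theta}H(z)\Delta_{o,\theta}^{-1}\big),
\]
and put $\theta(z)=\sup\{\theta>0:\sigma(z,\theta)>0\}$, with $\theta(z)=0$ if this set is empty.

We call $\fam$ a \emph{lattice family} if its graphs are the tori $(\zset/P\zset)^D$ for all $P\ge3$, and $(Ax)^i=\sum_{|h|_1\le1}A_hx^{i-h}$, $(Bu)^i=\sum_{|h|_1\le1}B_hu^{i-h}$ for fixed matrices $A_h$, $B_h$. For $\zeta\in(\cset\setminus\{0\})^D$ we then write
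\[
\hat H(z,\zeta)=\Big[\,zI-\sum_hA_h\zeta^h\;\;\;{-\sum_hB_h\zeta^h}\,\Big],\qquad\langle\zeta\rangle=\max_l\big|\ln|\zeta_l|\big|.
\]
The next theorem adapts three standard tools for inverting banded operators: Chebyshev polynomials \cite{Dem:84}, exponential weights \cite{ComTho:73} and Gelfand theory \cite{GreKam:85}.

\begin{theorem}\label{th:q}
(i) If $1<\kappa(z)<\infty$, then $q_2(z)\le e^{-\artanh(1/\kappa(z))}$. If $\kappa(z)=1$, then $q_2(z)=0$.\\
(ii) Under Assumption \ref{as:growth}, $q_p(z)=e^{-\theta(z)}$ for every $p$.\\
(iii) For a lattice family, $q_p(z)$ is the largest value of $e^{-\langle\zeta\rangle}$ over the points $\zeta$ at which $\hat H(z,\zeta)$ loses row rank. It is zero if there are no such points.
\end{theorem}

\begin{proof}
We write $H=H(z)$ and $\kappa=\kappa(z)$.

(i) The shifted and normalized Chebyshev polynomial of degree $j$ has the form $1-sQ(s)$, and its modulus on the spectrum of $HH^*$ is at most $2\big(\frac{\kappa-1}{\kappa+1}\big)^j$. The matrix $H^*Q(HH^*)$ is a $2j$-round solver with residual $I-HH^*Q(HH^*)$. Therefore $q_2(z)^2\le\frac{\kappa-1}{\kappa+1}$, which is the claim.

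(ii) Suppose that $\sigma(z,\theta)>0$. Using the pseudoinverse, let $G$ be the matrix whose $o$th block column is $\Delta_{o,\theta}^{-1}(\Delta_{o,\theta}H\Delta_{o,\theta}^{-1})^{+}E^o$. Then $HG=I$ and $|G^{io}|\le e^{-\theta d(o,i)}/\sigma(z,\theta)$. Deleting the blocks with $d(o,i)\ge k$ gives a $k$-round solver $G_k$. By the Schur test its residual $H(G-G_k)$ has norm at most $c\sum_{l\ge k}V(l)e^{-\theta l}$. Hence $q_p(z)\le e^{-\theta}$.

Conversely, suppose that $q_p(z)<e^{-\theta'}$ and $0<\theta<\theta'$. Choose a $k$-round solver $S=(X,Y)$ with $\|R\|\le e^{-\theta'k}$. For a coordinate vector $b$ located at node $j$, put $g=\sum_{l\ge0}S(R^l(b))$, where $R^l$ is the $l$-fold composition. By \eqref{resid} the series for $Hg$ telescopes, so $Hg=b$. The $l$th term of $g$ is supported within distance $(l+1)k$ of $j$ and has norm at most $ce^{-\theta'kl}$. Taking these vectors $g$ as columns, we obtain a right inverse $G$ of $H$ with $|G^{ij}|\le ce^{-\theta'd(i,j)}$. The blocks of $\Delta_{o,\theta}G\Delta_{o,\theta}^{-1}$ are then bounded by $ce^{-(\theta'-\theta)d(i,j)}$. By the Schur test this right inverse of $\Delta_{o,\theta}H\Delta_{o,\theta}^{-1}$ is uniformly bounded, so $\sigma(z,\theta)>0$.

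(iii) Let $y^*\hat H(z,\zeta)=0$ with $|y|=1$. Apply a $k$-round solver, on a torus with $P>2k+1$, to the vector $b$ that equals $y$ at the origin and vanishes elsewhere. All terms of \eqref{resid} are supported in $|i|_1\le k$, so \eqref{resid} may be read on $\zset^D$. Multiplying its $i$th block by $\zeta^iy^*$ and summing over $i$, we get
\[
1=\Big|\sum_i\zeta^iy^*R(b)^i\Big|\le(2k+1)^De^{k\langle\zeta\rangle}\|R\|.
\]
Thus $q_p(z)\ge e^{-\langle\zeta\rangle}$.

Now let $\hat H(z,\cdot)$ have full row rank on $\{\langle\zeta\rangle\le\theta\}$. This set is the maximal ideal space of the Banach algebra of Laurent series $\sum g_i\zeta^i$ with $\sum|g_i|e^{\theta|i|_1}<\infty$. The determinants of the maximal square submatrices $\hat H_\alpha$ have no common zero there, so $\sum_\alpha f_\alpha\det\hat H_\alpha=1$ for some $f_\alpha$ in the algebra. Adding the matrices $f_\alpha\operatorname{adj}\hat H_\alpha$, padded with zero rows, gives a right inverse of $\hat H$ with entries in the algebra. Its truncation to $|i|_1<k$ acts by convolution on every torus and is a $k$-round solver with $\|R\|\le ce^{-\theta k}$. Thus $q_p(z)\le e^{-\theta}$. \qed
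\end{proof}

\section{Application to distributed suboptimal MPC}

In this section we show that the factors $q_p(z)$ determine what any distributed controller can achieve in terms of stability.

\subsection{Control of network systems with $r$ rounds per sampling period}
\label{sec:rate}

We consider the dynamics of \cite{NecCli:13} with an additive disturbance:
\begin{equation}\label{dyn}
x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad w_0:=x_0.
\end{equation}
All sequences are extended by zero to negative times. A message needs $1/r$ sampling periods to cross an edge. Accordingly, an \emph{$r$-round scheme} is any collection of control laws, for all networks in $\fam$, of the form
\begin{equation}\label{info}
u_t^i=\pi_t^i\big(x_s^j:\ 0\le s\le t,\ d(i,j)\le r(t-s)\big).
\end{equation}
The functions $\pi_t^i$ are arbitrary, and $r$ need not be an integer. By the triangle inequality, whatever subsystem $j$ can compute at time $s$ is available to subsystem $i$ at time $t$ if $d(i,j)\le r(t-s)$.

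A scheme \emph{has rate} $\rho>0$ if $\|x_t\|+\|u_t\|\le c\rho^t\|x_0\|$ for all $t$ and $x_0$ when $w_1=w_2=\dots=0$. We denote by $\rho_p(r)$ the infimum of the rates of $r$-round schemes. We also define
\begin{equation}\label{rstar}
r_p^*=\sup_{|z|\ge1}\frac{\ln|z|}{\ln(1/q_p(z))},
\end{equation}
where the quotient is $0$ if $q_p(z)=0$ and $\infty$ if $q_p(z)=1$.

We need a form of the projection property of joint spectra \cite{SloZel:74}, and include its short proof. For the related Hautus test in Hilbert spaces, without information constraints, see \cite{Tak:84}.

\begin{lemma}\label{lem:proj}
Let $T:\mathbb{F}\to\mathbb{E}$, $\Lambda:\mathbb{E}\to\mathbb{E}$ and $\Lambda':\mathbb{F}\to\mathbb{F}$ be bounded linear operators between complex Banach spaces, with $T\Lambda'=\Lambda T$. If $(f,g)\mapsto Tf+(\Lambda-\lambda I)g$ is onto $\mathbb{E}$ for every $\lambda\in\cset$, then $T$ is onto.
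\end{lemma}

\begin{proof}
An operator between Banach spaces is onto if and only if its adjoint is bounded below. Suppose that $T$ is not onto. Consider the bounded sequences $(y_k)$ in $\mathbb{E}^*$ with $T^*y_k\to0$, modulo the sequences that tend to zero. They form a nonzero Banach space with norm $\limsup\|y_k\|$. Since $T^*\Lambda^*=(\Lambda')^*T^*$, the operator $\Lambda^*$ acts on this space. A boundary point $\lambda$ of its spectrum there is an approximate eigenvalue. Taking a late term of an approximate eigenvector, we find for each $\varepsilon>0$ some $y\in\mathbb{E}^*$ with $\|y\|\ge1/2$, $\|T^*y\|<\varepsilon$ and $\|(\Lambda^*-\lambda I)y\|<\varepsilon$. This contradicts the hypothesis at $\lambda$. \qed
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
For every family $\fam$, every $p\in[1,\infty]$ and every $r>1$,
\begin{equation}\label{formula}
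\rho_p(r)=\max_{z\in\cset}\ |z|\,q_p(z)^r.
\end{equation}
In particular, $\rho_p(r)<1$ if and only if $r>r_p^*$.
\end{theorem}

\begin{proof}
We omit the index $p$. By Lemma \ref{lem:q} the function $|z|q(z)^r$ is upper semicontinuous and tends to zero at infinity, so the maximum exists.

\emph{Step 1: lower bound.} Consider a scheme of rate $\rho$ and write $x_t=\Phi_t(x_0)$, $u_t=\Psi_t(x_0)$. Since $r\ge1$, induction using \eqref{dyn} and \eqref{info} shows that these maps are $rt$-local. We extend them to complex data by applying them separately to the real and imaginary parts. Then
\begin{equation}\label{resp}
\Phi_t\in\cX_{rt},\quad\Psi_t\in\cU_{rt},\quad\Phi_0=I,\quad\Phi_{t+1}=A\Phi_t+B\Psi_t,
\end{equation}
and $\|\Phi_t\|\le c\rho^t$. For $z\ne0$ put $X=\sum_{t<N}z^{-t-1}\Phi_t$ and $Y=\sum_{t<N}z^{-t-1}\Psi_t$. This is a solver with $\lfloor r(N-1)\rfloor+1\le rN$ rounds, and by \eqref{resp} its residual is $z^{-N}\Phi_N$. Hence $q(z)^{rN}\le c(\rho/|z|)^N$. Letting $N\to\infty$ gives $|z|q(z)^r\le\rho$.

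\emph{Step 2: the upper bound as a linear equation.} Fix $\rho>\max_z|z|q(z)^r$. Let $\mathbb{E}$ be the Banach space of sequences $W=(W_t)_{t\ge0}$ with
\[
W_t\in\cX_{rt},\qquad\|W\|=\sum_t\rho^{-t}\|W_t\|<\infty.
\]
Let $\mathbb{F}$ be the analogous space of pairs $(\Phi,\Psi)$ with $\Phi_t\in\cX_{rt}$ and $\Psi_t\in\cU_{rt}$. Define
\[
T(\Phi,\Psi)_t=\Phi_t-A\Phi_{t-1}-B\Psi_{t-1},\qquad(\Lambda W)_t=W_{t-1},
\]
and let $\Lambda'$ be the same delay on $\mathbb{F}$. The elements of these spaces are nonlinear maps, but $T$, $\Lambda$ and $\Lambda'$ are bounded linear operators, and $T\Lambda'=\Lambda T$.

It suffices to show that $T$ is onto. Indeed, a solution of $T(\Phi,\Psi)=(I,0,0,\dots)$ satisfies \eqref{resp} and $\|\Phi_t\|+\|\Psi_t\|\le c\rho^t$. As $A$ and $B$ are real, $u_t=\operatorname{Re}\Psi_t(x_0)$ is then an $r$-round scheme of rate $\rho$. We verify the hypothesis of Lemma \ref{lem:proj}.

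\emph{Step 3: the case $\lambda\ne0$.} Put $z=1/\lambda$. By Lemma \ref{lem:q}, $\eta_{\lfloor rN\rfloor+1}(z)^{1/N}\to q(z)^r<\rho/|z|$. So for some $N$ there is a solver $(X,Y)\in\cX_{rN}\times\cU_{rN}$ whose residual satisfies
\[
R\in\cX_{r(N+1)},\qquad\|R\|\le\tfrac12(\rho/|z|)^{N+1}.
\]
Given $W\in\mathbb{E}$, define
\[
\Phi_t=z^{N+1}X\circ W_{t-N},\quad\Psi_t=z^{N+1}Y\circ W_{t-N},\quad W'_t=z^{N+1}R\circ W_{t-N-1}.
\]
The delays compensate for the rounds used by the solver, so these three maps are $rt$-local. Moreover $\|(\Phi,\Psi)\|\le c\|W\|$ and $\|W'\|\le\frac12\|W\|$. By \eqref{resid} we have $AX+BY=zX-I+R$, and therefore
\[
T(\Phi,\Psi)=(I-z\Lambda)\Phi+(z\Lambda)^{N+1}W-W'.
\]
Since $I-(z\Lambda)^{N+1}=(I-z\Lambda)\sum_{j=0}^N(z\Lambda)^j$ and $I-z\Lambda=-z(\Lambda-\lambda I)$, this becomes
\[
W=T(\Phi,\Psi)+(\Lambda-\lambda I)g+W',\qquad g=z\Big(\Phi-\sum_{j=0}^N(z\Lambda)^jW\Big),
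\]
with $\|g\|\le c\|W\|$. We apply the same decomposition to $W'$, and so on. The resulting series converge geometrically, which proves the hypothesis at $\lambda$.

\emph{Step 4: the case $\lambda=0$.} Since $r>1$, we can choose $N$ with $N+1\le rN$. Given $W\in\mathbb{E}$, the maps $\Phi_t=\sum_{j=0}^NA^jW_{t-j}$ and $g_t=A^{N+1}W_{t-N}$ are $rt$-local, the sequences $\Phi$ and $g$ belong to $\mathbb{E}$, and $W=T(\Phi,0)+\Lambda g$. Lemma \ref{lem:proj} now gives \eqref{formula}.

\emph{Step 5: the threshold.} For $s>1$, the set of $|z|\ge1$ where the quotient in \eqref{rstar} is at least $s$ equals $Z_s=\{z:|z|q(z)^s\ge1\}$, which is compact. By \eqref{formula}, $\rho(r)<1$ if and only if $Z_r$ is empty. This is the case if $r>r^*$. If $r\le r^*$, the nested compact sets $Z_s$ with $1<s<r$ are nonempty, and so is their intersection $Z_r$. \qed
\end{proof}

If $\fam$ consists of one network, then $q_p(z)$ is $0$ or $1$ according to whether $H(z)$ has full row rank, and \eqref{formula} reduces to the classical Hautus test.

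\begin{remark}\label{rem:one}
The lower bound holds also for $r=1$. If $A$ is block diagonal, as in the input-coupled models of \cite{NecCli:13,Ste:10}, the whole theorem holds for $r=1$: Step 4 works with $N=0$, and $q_p(z)=0$ for $|z|>L$, so that $Z_s$ is compact for all $s>0$. In general, equality can fail at $r=1$. For rings with $x_{t+1}^i=ax_t^{i-1}+u_t^i$ we have $q_p\equiv0$. Yet with $r=1$ a unit initial state at node $0$ reaches node $t$ at time $t$ with value $a^t$, before any input there can react.
\end{remark}

Let $\kappa=\sup_{|z|\ge1}\kappa(z)$. This number is finite if uniformly bounded centralized gains $F$ stabilize the family uniformly in the Euclidean norm, because $\left[\begin{smallmatrix}I\\F\end{smallmatrix}\right](zI-A-BF)^{-1}$ is a right inverse of $H(z)$, and $\kappa(z)\to1$ as $|z|\to\infty$.

\begin{corollary}\label{cor:kappa}
Let $a\ge1$ and $1<\kappa<\infty$. Every family with $a_2=a$ and condition number $\kappa$ satisfies
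\[
r_2^*\le1+\frac{\ln a}{\artanh(1/\kappa)}\le1+\kappa\ln a.
\]
There is such a family, of rings of scalar subsystems, with $r_p^*=\ln a/\artanh(1/\kappa)$ for every $p$.
\end{corollary}

\begin{proof}
Put $\theta=\artanh(1/\kappa)\ge1/\kappa$. For $|z|\ge1$, Theorem \ref{th:q}(i) gives $\ln(1/q_2(z))\ge\theta$, and Lemma \ref{lem:q} gives $\ln|z|\le\ln a+\ln(1/q_2(z))$. The bound follows from \eqref{rstar}.

For the example take $A=aI$ and $(Bu)^i=\frac12(u^{i-1}-u^{i+1})-u^i\sinh\theta$. The squared singular values of $H(z)$ are $|z-a|^2+\sinh^2\theta+\sin^2(2\pi j/M)$, so $\sup_z\kappa(z)=\kappa(a)=\coth\theta=\kappa$. The symbol loses rank exactly when $z=a$ and $\zeta\in\{e^\theta,-e^{-\theta}\}$. By Theorem \ref{th:q}(iii), $r_p^*=(\ln a)/\theta$. \qed
\end{proof}

No condition on the growth of the graphs is needed in this corollary. Under Assumption \ref{as:growth}, Theorem \ref{th:q}(ii) shows that $\rho_p(r)$ and $r_p^*$ do not depend on $p$, and we then omit the index.

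\subsection{Stability under input constraints}
\label{sec:stab}

We now impose the separable constraints $u_t\in U=U^1\times\dots\times U^M$. Each $U^i$ is convex and compact, and lies between the balls about the origin of radii $u_{\min}>0$ and $u_{\max}$.

A \emph{correction plan} of horizon $N$ and rate $\rho$ consists of real maps satisfying \eqref{resp} up to time $N$, with $\|\Phi_N\|\le\rho^N$. Such a plan exists for every $\rho>\rho_p(r)$: we take the responses of a scheme of smaller rate and choose $N$ large. The plan is used in receding horizon fashion. At each step the shifted previous prediction serves as warm start, and it is corrected for the observed mismatch. This is the system level realization of \cite{WanMat:19}, in the nonlinear form of \cite{Ho:20}.

\begin{center}
\fbox{\parbox{0.88\linewidth}{
\begin{center}\textbf{Predictive scheme with $r$ rounds}\end{center}
\textbf{Given} a correction plan, \textbf{for} $t\ge0$, \textbf{in parallel} over the subsystems:
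\begin{enumerate}
\item Compute the mismatch $v_t=x_t-\sum_{k=1}^{N-1}\Phi_k(v_{t-k})$.
\item Apply $u_t=\Psi_0(v_t)+\sum_{k=1}^{N-1}\Psi_k(v_{t-k})$.
\item Relay each $v_s^j$ until it has traveled a distance $rN$.
\end{enumerate}}}
\end{center}

\begin{lemma}\label{lem:iss}
The predictive scheme is an $r$-round scheme, and it satisfies
\begin{equation}\label{iss}
\|x_t\|+\|u_t\|\le c\sum_{s=0}^t\rho^{t-s}\|w_s\|.
\end{equation}
\end{lemma}

\begin{proof}
The vectors $v_t^i$ and $u_t^i$ involve only $x_t^i$ and those $v_{t-k}^j$ with $d(i,j)\le rk$, so \eqref{info} holds by induction. From $x_t=\sum_{k<N}\Phi_k(v_{t-k})$ and \eqref{resp} we get $Ax_t+Bu_t=\sum_{k=1}^N\Phi_k(v_{t+1-k})$. Hence $v_t=w_t+\Phi_N(v_{t-N})$, and $\|v_t\|\le\sum_{s\le t}\rho^{t-s}\|w_s\|$. This gives \eqref{iss} with $c=\sum_{k<N}\rho^{-k}(\|\Phi_k\|+\|\Psi_k\|)$. \qed
\end{proof}

The next theorem shows that merely keeping the states bounded, from an exactly known initial state, takes as many rounds as exponential stability.

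\begin{theorem}\label{th:constr}
For every family $\fam$ and every $r>1$, the following are equivalent:\\
(i) $r>r_\infty^*$.\\
(ii) There are $\delta,K>0$ and an $r$-round scheme such that $u_t\in U$ and $\|x_t\|_\infty\le K$ for all $t$, whenever $x_0=0$ and $\sup_t\|w_t\|_\infty\le\delta$.\\
(iii) There are $\delta>0$ and a predictive scheme which satisfies \eqref{iss} with $p=\infty$ and $\rho<1$, and which respects the constraints whenever $\|x_0\|_\infty\le\delta$ and $\sup_t\|w_t\|_\infty\le\delta$.
\end{theorem}

\begin{proof}
If (i) holds, Theorem \ref{th:main} and Lemma \ref{lem:iss} give (iii) with $\delta=(1-\rho)u_{\min}/c$. Clearly (iii) implies (ii).

Assume (ii) and put $\varepsilon=\delta/(L(K+u_{\max}))$. For real $b$ with $\|b\|_\infty\le\delta$, run the scheme from $x_0=0$ against the disturbance
\[
w_1=b,\qquad w_{t+1}=\varepsilon(Ax_t+Bu_t)\quad(t\ge1).
\]
By causality and induction, $\|w_t\|_\infty\le\delta$ for all $t$, so the resulting states $x_t(b)$ and inputs $u_t(b)$ obey the bounds in (ii). Define
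\[
\phi_t(b)=\frac{x_{t+1}(b)-x_{t+1}(0)}{(1+\varepsilon)^t},\qquad
\psi_t(b)=\frac{u_{t+1}(b)-u_{t+1}(0)}{(1+\varepsilon)^t}.
\]
Then $\phi_0(b)=b$ and $\phi_{t+1}=A\phi_t+B\psi_t$. Both maps vanish at $b=0$ and are bounded by $c(1+\varepsilon)^{-t}$, and their $i$th blocks depend only on the $b^j$ with $d(i,j)\le rt$.

It remains to make these bounds proportional to $\|b\|_\infty$, which is not known locally. For any real $b$ and $k\in\zset$, let $b_k$ keep the blocks with $2^{k-1}<|b^j|\le2^k$ and set the others to zero. This operation needs no communication. Put
\[
\Phi_t(b)=\sum_k\frac{2^k}{\delta}\,\phi_t(\delta2^{-k}b_k),\qquad
\Psi_t(b)=\sum_k\frac{2^k}{\delta}\,\psi_t(\delta2^{-k}b_k).
\]
Only finitely many $k$ contribute, all with $2^k<2\|b\|_\infty$. Hence $\|\Phi_t\|+\|\Psi_t\|\le c(1+\varepsilon)^{-t}$, and \eqref{resp} holds for real data. The scheme $u_t=\Psi_t(x_0)$ therefore has rate $1/(1+\varepsilon)$, and Theorem \ref{th:main} gives (i). \qed
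\end{proof}

\begin{remark}
MPC analyses often neglect computation time and allow $h\ge1$ rounds between measuring $x_t$ and applying $u_t$. Information then advances by at most $h$ edges per period through messages and by one through the plant, so the responses are $((h+1)t+h)$-local. The constant offset $h$ affects neither the preceding argument nor Step 1 of the proof of Theorem \ref{th:main}. Property (ii) thus forces $h+1>r_\infty^*$. For input-coupled subsystems, a PCDM iteration takes two rounds and the warm start at most one. So the scheme of \cite{NecCli:13} can have property (ii) only with more than $r_\infty^*/2-1$ iterations per period, for any horizon, terminal cost and step size.
\end{remark}

\subsection{Distributed synthesis and region of attraction}
\label{sec:synth}

Lemma \ref{lem:proj} is not constructive. Under Assumption \ref{as:growth}, however, a linear correction plan can be computed from local data. Each subsystem $o$ solves, for $b\in\rset^{n_o}$, the strictly convex quadratic program
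\begin{equation}\label{qp}
\begin{aligned}
\min\ &\sum_{t=0}^N\rho_1^{-2t}\big(\|x_t\|_2^2+\|u_t\|_2^2\big)\\
\text{s.t. }&x_0=E^ob,\quad x_{t+1}=Ax_t+Bu_t\ \ (t<N),\quad u_t^i=0\ \text{ if }d(o,i)>rt.
\end{aligned}
\end{equation}
The states $x_t^i$ vanish for $d(o,i)>rt$, so only the model within distance $rN$ of $o$ is involved. The solution is linear in $b$ and defines the $o$th block columns of matrices $\Phi_t$, $\Psi_t$. Problem \eqref{qp} is a weighted version of the localized LQR problem of \cite{WanMat:14}, without an end constraint. We show that it loses no rate compared with arbitrary nonlinear schemes.

\begin{theorem}\label{th:synth}
Let Assumption \ref{as:growth} hold, $r>1$ and $\rho(r)<\rho_1<\rho$. For every $N$ larger than a constant, the matrices obtained from \eqref{qp} form a correction plan of rate $\rho$ in all $p$-norms.
\end{theorem}

\begin{proof}
Take a scheme whose rate in the Euclidean norm is smaller than $\rho_1$. Its response to $x_0=E^ob$ is feasible for \eqref{qp}, with cost at most $c|b|^2$ for all $N$ and $o$. Hence every block of $\Phi_t$ and $\Psi_t$ has norm at most $c\rho_1^t$. The Schur test gives $\|\Phi_t\|_p+\|\Psi_t\|_p\le cV(rt)\rho_1^t$, with $c$ independent of $N$. For large $N$ we have $cV(rN)\rho_1^N\le\rho^N$. \qed
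\end{proof}

Theorem \ref{th:constr} concerns a neighborhood of the origin. Larger initial states require an initial input sequence, as in \cite{NecCli:13}, and we now show that a size-independent start-up phase provides one. Fix $N_0$, $K$ and $\varepsilon\in(0,1)$. Let $\Omega$ be the set of states that a centralized controller can steer to the origin in $N_0$ steps with $u_t\in(1-\varepsilon)U$ and $\|x_t\|_\infty\le K$. The proof averages local solutions, an idea used for linear programs in \cite{Flo:08}.

\begin{theorem}\label{th:region}
Let Assumption \ref{as:growth} hold and $r>\max\{1,r^*\}$. There are constants $k$, $\delta>0$, $\rho<1$, and a scheme that uses $2k$ rounds between measuring $x_0$ and applying $u_0$ and $r$ rounds per period afterwards, with the following property. If $x_0\in\Omega$ and $\bar w=\sup_{t\ge1}\|w_t\|_\infty\le\delta$, then $u_t\in U$ and $\|x_t\|_\infty\le c(\rho^t+\bar w)$ for all $t$.
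\end{theorem}

\begin{proof}
For $\theta>0$ let $g_o(i)=\max\{e^{-\theta d(o,i)}-e^{-\theta k},0\}$ and $S_i=\sum_oe^{-\theta d(o,i)}\ge1$. We have $S_i-\sum_og_o(i)\le e^{-\theta k/2}\sum_lV(l)e^{-\theta l/2}$, so we can choose $k=k(\theta)$ with $\sum_og_o(i)\ge S_i/2$. For neighbors $i,j$ we have $\sum_o|g_o(i)-g_o(j)|\le(e^\theta-1)S_i$. The normalized weights $\chi_o(i)=g_o(i)/\sum_{o'}g_{o'}(i)$ therefore satisfy
\begin{equation}\label{weights}
\sum_o|\chi_o(i)-\chi_o(j)|\le4(e^\theta-1).
\end{equation}

In $k$ rounds each node $o$ learns $x_0^j$ for $d(o,j)\le k$. For these nodes $j$ it finds trajectories $x_t^{o,j}$, $u_t^{o,j}$ from $x_0^j$ to $x_{N_0}^{o,j}=0$, which obey the bounds defining $\Omega$ and satisfy the nominal dynamics at the nodes with $d(o,j)<k$. This convex problem is feasible because $x_0\in\Omega$. After $k$ more rounds, subsystem $i$ forms
\[
\bar x_t^i=\sum_o\chi_o(i)x_t^{o,i},\qquad\bar u_t^i=\sum_o\chi_o(i)u_t^{o,i}\in(1-\varepsilon)U^i,
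\]
both set to zero for $t\ge N_0$. Then $\bar x_0=x_0$. The defect $\bar x_{t+1}-A\bar x_t-B\bar u_t$ vanishes for $t\ge N_0$, and for $t<N_0$ its $i$th block is
\[
\sum_{j:\,d(i,j)\le1}\ \sum_{o:\,d(o,j)\le k}\big(\chi_o(i)-\chi_o(j)\big)\big(A^{ij}x_t^{o,j}+B^{ij}u_t^{o,j}\big).
\]
By \eqref{weights} this has norm at most $4(e^\theta-1)L(K+u_{\max})$.

The pair $(x-\bar x,u-\bar u)$ obeys \eqref{dyn}, with the defect subtracted from the disturbance. We control it by the scheme of Theorem \ref{th:constr}(iii). For small $\theta$ and $\delta$, \eqref{iss} gives $\|u_t-\bar u_t\|_\infty\le\varepsilon u_{\min}$, so $u_t\in U$ by convexity. The bound on $x_t$ also follows from \eqref{iss}. \qed
\end{proof}

\subsection{Distributed implementation with output feedback}
\label{sec:output}

We return to arbitrary graphs. Suppose that subsystem $i$ measures only $y_t^i=C^ix_t^i+\nu_t^i$, where $|C^i|\le L$, and let $C=\operatorname{diag}(C^i)$. An \emph{$r$-round output scheme} is defined by \eqref{info} with $y$ in place of $x$. Let $r^*_{\rm obs}$ be the number $r_1^*$ of the family of pairs $(A^T,C^T)$. Separation for linear controllers with a network structure is studied in \cite{Nag:19}. The following result holds among all nonlinear schemes.

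\begin{theorem}\label{th:output}
Let $r>1$. Then $r>\max\{r_\infty^*,r^*_{\rm obs}\}$ if and only if there are $\delta,K>0$ and an $r$-round output scheme such that $u_t\in U$ and $\|x_t\|_\infty\le K$ for all $t$, whenever $\|w_t\|_\infty\le\delta$ and $\|\nu_t\|_\infty\le\delta$ for all $t\ge0$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} By Theorem \ref{th:main}, the pairs $(A^T,C^T)$ have a scheme of rate $\rho<1$ in the $1$-norm. Take its responses to the coordinate vectors as columns of matrices, and transpose these. Since the $n_i$ are bounded, we obtain $rk$-local matrices $G_k$, $J_k$ with
\[
G_0=I,\qquad G_{k+1}=G_kA+J_kC,\qquad\|G_k\|_\infty+\|J_k\|_\infty\le c\rho^k.
\]
At time $t$, subsystem $i$ can compute the $i$th block of
\[
\hat x_t=\sum_{k\ge0}\big(G_kBu_{t-k-1}-J_ky_{t-k-1}\big).
\]
The telescoping sum $x_t=\sum_k(G_kx_{t-k}-G_{k+1}x_{t-k-1})$ gives
\[
x_t-\hat x_t=\sum_{k\ge0}(G_kw_{t-k}+J_k\nu_{t-k-1}),
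\]
which is at most $c\delta$ in norm for any inputs. So $\hat x$ obeys \eqref{dyn} with a disturbance bounded by $c\delta$. For small $\delta$ we apply the scheme of Theorem \ref{th:constr}(iii) to $\hat x$.

\emph{Necessity.} Taking $\nu=0$ and using Theorem \ref{th:constr}, we get $r>r_\infty^*$. Next fix a node $o$ and a time $N$, and let
\[
\Gamma=\{(t,j):0\le t\le N,\ d(o,j)\le r(N-t)\},\qquad|\xi|_\Gamma=\max_{(t,j)\in\Gamma}|\xi_t^j|.
\]
For a real sequence $\xi_0,\dots,\xi_N$ put $\omega_t=\xi_t-A\xi_{t-1}$, and suppose that $|\omega|_\Gamma\le\delta$ and $|C\xi|_\Gamma\le\delta$. We compare the run with $w=0$, $\nu=0$ to the run with $w=\omega$, $\nu=-C\xi$ on $\Gamma$ and zero elsewhere. By induction on $t$, the two runs have the same outputs and inputs on $\Gamma$, while their states differ there by $\xi$. So $|\xi|_\Gamma\le2K$. By scaling, every real sequence satisfies
\[
|\xi|_\Gamma\le K'\max\{|\omega|_\Gamma,|C\xi|_\Gamma\},\qquad K'=2K/\delta.
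\]

Choose $\beta>1$ with $K'L(\beta-1)\le1/2$, and apply this inequality to the sequence $\beta^t\xi_t$. Then $\omega_t$ is replaced by $\beta^t\omega_t+(\beta-1)A\beta^{t-1}\xi_{t-1}$. The second term can be absorbed in the left side, which leaves
\[
|\xi_N^o|\le2K'\max_{(t,j)\in\Gamma}\beta^{t-N}\max\{|\omega_t^j|,|C^j\xi_t^j|\}.
\]
We use this for the real and imaginary parts of $\xi_t=z^{t-N}f$, where $z\ne0$ and $f\in\cset^n$. With $|f|_o=\max_{d(o,j)\le rN}|f^j|$ we get
\[
|f^o|\le\alpha|f|_o+c_{N,z}\big(|(zI-A)f|_o+|Cf|_o\big),\qquad\alpha=4K'(\beta|z|)^{-N},
\]
where $c_{N,z}$ depends neither on the network nor on $o$.

By the Hahn--Banach theorem, the functional $f\mapsto(b^o)^Tf^o$ is a sum of three functionals dominated by the three terms on the right, multiplied by $|b^o|$. That is,
\[
E^ob^o=R_o(b^o)+(zI-A^T)X_o(b^o)-C^TY_o(b^o),
\]
where the vectors $R_o$, $X_o$, $Y_o$ are supported within distance $rN$ of $o$, $\|R_o\|_1\le\alpha|b^o|$, and $\|X_o\|_1,\|Y_o\|_1\le c_{N,z}|b^o|$. Summing over $o$ gives a solver for $(A^T,C^T)$ in the $1$-norm, with at most $r(N+1)$ rounds and with $\|R\|\le\alpha$. Letting $N\to\infty$, we find $|z|q_1(z)^r\le1/\beta$ for these pairs and all $z$. Theorem \ref{th:main} gives $r>r^*_{\rm obs}$. \qed
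\end{proof}

\section{Example: a ring with three-way valves}
\label{sec:ex}

In the tank process of \cite{NecCli:13}, three-way valves split each flow between two tanks. We consider an unstable ring with a similar splitting of the inputs:
\[
x_{t+1}^i=ax_t^i+\mu(x_t^{i-1}-2x_t^i+x_t^{i+1})+\gamma u_t^i+(1-\gamma)u_t^{i-1},\qquad\tfrac12<\gamma<1.
\]
Here $\|B^{-1}\|_\infty\le1/(2\gamma-1)$ for all $M$, so a centralized controller brings small states to the origin in one step. The symbol loses rank only at
\[
\zeta_0=-\frac1{q_0},\qquad z_0=a-\frac{\mu}{\gamma(1-\gamma)},\qquad\text{where }q_0=\frac{1-\gamma}{\gamma}.
\]
Theorems \ref{th:q}(iii) and \ref{th:main} give $\rho(r)=|z_0|q_0^r$. If $|z_0|\ge1$, then $r^*=\ln|z_0|/\ln(1/q_0)$. Table \ref{tab} evaluates this formula.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}\hline
Valve ratio $\gamma$ & 0.52 & 0.51 & 0.505 & 0.501\\\hline
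Threshold $r^*$ & 2.28 & 4.56 & 9.12 & 45.58\\\hline
Least integer number of rounds & 3 & 5 & 10 & 46\\\hline
\end{tabular}
\caption{Rounds per sampling period for $a=1.2$ and $\mu=0$.}
\label{tab}
\end{table}

The threshold is not a function of the open-loop growth rate and the valve ratio alone. For $a=1.2$, $\gamma=0.51$ and $\mu=0.1$, the spectral radius of $A$ is still $1.2$, but $|z_0|<1$ and every $r>1$ suffices.

Below the threshold the loss is exponential in $M$. Take any $r$-round scheme and the two undisturbed runs that start from $\pm\delta$ at node $0$ and from zero elsewhere. Their states and inputs differ only at the nodes with $|i|\le rt$. If $\xi_t$ is the difference of the states, then $\sum_i\zeta_0^i\xi_t^i=2\delta z_0^t$ as long as $rt<M/2$. Since $\sum_{i\le rt}|\zeta_0|^i\le q_0^{-rt}/(1-q_0)$, one of the two runs has
\[
\|x_t\|_\infty\ge\delta(1-q_0)\rho(r)^t.
\]
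For $a=1.2$, $\mu=0$, $\gamma=0.51$ and $M=1000$, every scheme with two rounds per period amplifies some initial state by more than $4\cdot10^9$. With five rounds we have $\rho(5)<0.983$, and the amplification can be bounded independently of $M$.

\section{Conclusions}

We have shown that the best size-independent decay rate of a linear network with $r>1$ rounds per sampling period is $\max_z|z|q(z)^r$, where $q(z)$ is the optimal convergence factor of a static distributed problem. The resulting threshold is necessary and sufficient for robust feasibility under local input constraints, and it combines with its dual by a maximum under output feedback. On graphs of subexponential growth it is given by a weighted Hautus test, and every number of rounds above it suffices for a linear scheme synthesized from local quadratic programs.

The results count rounds rather than bits, and they concern stability rather than closed-loop cost. The proof gives a size-independent horizon but no explicit bound on it. We do not claim that a given online solver, such as PCDM, attains the threshold.

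\end{document}
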